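\documentclass{article}

\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sample}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Message Bounds for Random Sampling from Distributed Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ elements arrive at $k$ sites, and that a coordinator must at all times hold a uniform sample of size $s$, without replacement, of the elements seen so far. Tirthapura and Woodruff gave an algorithm that sends $O(k\log(n/s)/\log(1+k/s))$ messages in expectation, and a matching lower bound that holds with any constant probability less than one. We give short, self-contained proofs of both results with explicit constants. The upper bound takes this form for $n\ge 2s$ and the lower bound for $n\ge\max\{k,s\}$; neither can hold without some such restriction. The upper bound follows from linearity of expectation. The lower bound follows from an indistinguishability argument and one use of Markov's inequality. Both proofs treat all ratios $k/s$ at once.
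\end{abstract}

\section{Introduction}

When data is produced at many locations, the cost of answering queries about it is often the cost of moving it. The \emph{continuous distributed streaming model} \cite{cmy08} isolates this cost. Each of $k$ sites sees its own stream and can exchange messages with a coordinator, which must be ready at any moment to answer a query about all the streams together.

One of the most useful things for the coordinator to hold is a uniform sample of $s$ elements. For a single stream, this is reservoir sampling \cite{vitter}. Cormode, Muthukrishnan, Yi and Zhang \cite{cmyz10} introduced the distributed problem and solved it with $O((k+s)\log n)$ expected messages on $n$ elements. Tirthapura and Woodruff \cite{tw} then determined the optimal number of messages up to a constant factor. The theorem and the algorithm in this paper are theirs. Our contribution is a simpler proof.

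\medskip
\noindent{\bf Notation.} Throughout, $n\ge s\ge1$ and $k\ge1$ are integers, and
\[
\beta=1+\frac{k}{s},\qquad L=\frac{\log(n/s)}{\log\beta},\qquad\text{so that } n=s\beta^{L}.
\]
The quantity $kL$ is $\Theta(s\log(n/s))$ when $s\ge k/8$, and $\Theta\bigl(k\log(n/s)/\log(k/s)\bigr)$ when $s<k/8$.

\subsection{Our Results}

We reprove the main result of \cite{tw}, which consists of the upper and lower bounds for sampling without replacement (Theorems 2 and 3 there). Figure~\ref{fig:summary} lists the bounds we obtain.

\begin{figure}[ht]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
 & Messages & Range\\
\hline\hline
Upper bound, & at most $2s+8kL$ & $n\ge s$\\
in expectation & at most $11kL$ & $n\ge 2s$\\
\hline
Lower bound, & at least $qkL/16$ & $n\ge\max\{k,s\}$\\
with probability at least $1-q$ & at least $n/2$ & $s\le n<k$\\
\hline
\end{tabular}
\caption{Message bounds for sampling without replacement. Here $0<q<1$.}
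\label{fig:summary}
\end{center}
\end{figure}

\noindent{\bf Upper Bound:}
The algorithm gives each element a random weight and keeps the $s$ lightest elements. The analysis in \cite{tw} ends an epoch when the $s$-th smallest weight has dropped by a given factor. The lengths and the number of the epochs are then random, and are handled through an auxiliary broadcasting algorithm, Wald's equation and a tail bound. We end an epoch when the \emph{number of elements} has grown by the factor $\beta$. There are then exactly $\lceil L\rceil$ epochs. The only probabilistic fact needed to bound their cost is that a new weight falls below the $s$-th smallest of $m$ earlier weights with probability $s/(m+1)$.

\medskip
\noindent{\bf Lower Bound:}
The proof in \cite{tw} applies Chernoff bounds to the number of changes in a reservoir sample, conditions on the sequence of samples, and selects an epoch with many changes and few messages. Three parameter ranges are treated separately. We do not count changes of the sample. After $m$ elements, we give every site a large constant times $m/s$ new ones. A site that does not communicate cannot rule out that it alone is receiving elements, in which case one of them very likely belongs in the sample. So each site is unlikely to be silent in each epoch, and Markov's inequality, applied to the number of silences, gives the theorem. The proof uses only that the sample is uniform at each fixed time.

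\medskip
\noindent{\bf Range of Parameters.}
The restrictions in Figure~\ref{fig:summary} are implicit in \cite{tw}, and they lose nothing. The algorithm always sends at least $2s$ messages, so a bound of $O(kL)$ is possible only if $s=O(kL)$. Forwarding every element costs $n$ messages, so a bound of $\Omega(kL)$ is possible only if $kL=O(n)$; this fails, for example, when $s=1$ and $k=n^2$. Our bounds give $O(kL)$ and $\Omega(kL)$, respectively, whenever these necessary conditions hold. For all $n\ge2s$, they show that the optimal expected cost is $\Theta(\min\{n,kL\})$.

\subsection{Related Work}

Matching bounds for distributed sampling also appear in the journal papers of Cormode et al.\ \cite{cmyz12} and of Chung, Tirthapura and Woodruff \cite{ctw16}. We compare with the 2019 revision of \cite{tw}, which repairs an error in the conference version's analysis of the upper bound. Jayaram, Sharma, Tirthapura and Woodruff \cite{jstw19} extended the upper bound to weighted sampling, again with epochs defined by a random threshold. Sampling with replacement and sliding windows are studied in \cite{cmyz10,cmyz12}, and the former also in \cite{tw}; we do not consider them.

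Several of our ingredients are known. From \cite{tw} we take the observation that a site's first report in an epoch refreshes its threshold, and the ratio $\beta$, which governs the epochs of their lower bound. Huang, Yi and Zhang \cite[Theorem 2.3]{hyz12} compare an input spread over all sites with an input at a single site, to prove an $\Omega(k)$ bound for count tracking. Forcing $\Omega(k)$ messages in each of a sequence of geometrically growing epochs is the usual route to lower bounds of the present form; see \cite{cmyz12,tw,jstw19}. What we add is the analysis of the algorithm by epochs fixed in advance, and a version of the single-site comparison that gives probability $1-q$ and both regimes of $k/s$ in one step, even for protocols that use a clock.

\medskip
\noindent{\bf Roadmap:} Section~\ref{sec:model} fixes the model. Section~\ref{sec:algo} recalls the algorithm and checks its correctness. Sections~\ref{sec:ub} and~\ref{sec:lb} prove the upper and lower bounds.

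\section{Model}
\label{sec:model}

Time is divided into rounds. An \emph{input} is a finite sequence of rounds, in each of which each site receives one element or none. The elements are distinct, and the input is fixed before the protocol draws its random bits. A protocol is \emph{correct} if, on every input and at the end of every round, the coordinator's sample $\sample$ is a uniformly random subset of size $\min\{s,t\}$ of the $t$ elements that have arrived. Nothing is assumed about the joint distribution of the samples at different times.

Each message travels between the coordinator and one site, so a broadcast counts as $k$ messages. The cost of an execution is its number of messages.

The algorithm needs only the communication pattern of \cite{tw}: in a round, a site may send one message and receive a reply. The lower bound allows more. A round may have any number of communication steps, messages may be arbitrarily long, and any party may send one unprompted. We require only that each party's actions be determined by its own arrivals and received messages so far, the current time, and the random bits, which may be shared.

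\section{Algorithm}
\label{sec:algo}

We recall the algorithm of \cite{tw}. As there, weights are real numbers, so they are distinct with probability one. A message from a site is called a \emph{report}.\footnote{The pseudocode in \cite{tw} still replies $1$ to the $s$-th report. The proofs apply to that variant too, since they use only that this reply is at least the $s$-th smallest weight.}

\medskip
\begin{algorithm}[H]
\caption{Site $i$, with threshold $u_i$ initially $1$, on receiving $e$.}
Draw $w(e)$ uniformly from $(0,1)$, independently of all other weights\;
\If{$w(e)<u_i$}{Report $(e,w(e))$ and set $u_i$ to the coordinator's reply\;}
\end{algorithm}

\begin{algorithm}[H]
\caption{Coordinator, with $\sample$ initially empty, on a report.}
Add the reported element to $\sample$\;
\lIf{$|\sample|>s$}{remove the heaviest element of $\sample$}
Reply with the largest weight in $\sample$ if $|\sample|=s$, and with $1$ otherwise\;
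\end{algorithm}
\medskip

Number the elements $1,\dots,n$ in order of arrival, breaking ties within a round by site number. The coordinator handles reports in this order. Let $w_t$ be the weight of element $t$. Let $v_t$ be the $s$-th smallest of $w_1,\dots,w_t$, with $v_t=1$ for $t<s$. The sequence $v_t$ is non-increasing.

\subsection{Correctness}

\begin{lemma}
\label{lem:correct}
After elements $1,\dots,t$ have been processed, $\sample$ consists of the $\min\{s,t\}$ lightest of them. If element $t$ is reported, the reply is $v_t$. The algorithm is correct.
\end{lemma}

\begin{proof}
We use induction on $t$. The site that receives element $t$ has threshold $1$ or $v_{t'}$ for some $t'<t$, and so its threshold is at least $v_{t-1}$. If the element is not reported, then $w_t\ge v_{t-1}$, and the set of lightest elements does not change. If it is reported, the coordinator updates that set and replies $v_t$. Finally, all orderings of $w_1,\dots,w_t$ are equally likely, so the set is uniformly distributed.
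\end{proof}

\section{Analysis of the Algorithm (Upper Bound)}
\label{sec:ub}

For a real number $x\ge s$, the \emph{epoch} starting at $x$ consists of the elements $t$ with $x<t\le\beta x$.

\begin{lemma}
\label{lem:epoch}
The expected number of reports in an epoch is at most $2k$.
\end{lemma}

\begin{proof}
Let $m=\lfloor x\rfloor+1$ be the first element of the epoch; if the epoch is empty there is nothing to prove. At most $k$ reports are the first from their site in the epoch. After such a report, the site's threshold is at most $v_m$, by Lemma~\ref{lem:correct}. Every other report is therefore of an element $t$ with
\[
m<t\le\beta x\qquad\text{and}\qquad w_t<v_m .
\]
The first condition leaves at most $\beta x-m<kx/s$ values of $t$. For each of them, the second condition says that $w_t$ is among the $s$ smallest of the $m+1$ weights $w_1,\dots,w_m,w_t$. This has probability $s/(m+1)<s/x$. The expected number of these other reports is thus at most $(kx/s)(s/x)=k$.
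\end{proof}

\begin{theorem}
\label{thm:ub}
On every input with $n\ge s$ elements, the expected number of messages sent by the algorithm is at most $2s+8kL$. If $n\ge2s$, it is at most
\[
11kL=O\!\left(\frac{k\log(n/s)}{\log(1+k/s)}\right).
\]
\end{theorem}

\begin{proof}
Each report accounts for two messages. The elements after the first $s$ are covered by the $\lceil L\rceil$ epochs starting at $s,s\beta,s\beta^2,\dots$. By Lemma~\ref{lem:epoch}, the expected cost is at most $2s+4k\lceil L\rceil$, which is at most $2s+8kL$ when $L\ge1$. When $L<1$, the cost is at most $2n=2s(1+k/s)^L\le 2s+2kL$. If $n\ge2s$, then $\ln\beta\le k/s$ gives $kL\ge s\ln2$, and so $2s\le3kL$.
\end{proof}

The order in which simultaneous reports are handled is not important. For an arbitrary order, even one that depends on the weights, set aside the at most $k$ reports of the round in which element $m$ arrives. All replies in later rounds are at most $v_m$, so Lemma~\ref{lem:epoch} holds with $3k$ in place of $2k$.

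\section{Lower Bound}
\label{sec:lb}

\begin{theorem}
\label{thm:lb}
Let $0<q<1$ and $n\ge s$. For every correct protocol there is an input with $n$ elements on which the following holds with probability at least $1-q$ over the protocol's random bits. If $n\ge k$, the number of messages is at least
\[
\frac{q}{16}\,kL=\frac{q}{16}\cdot\frac{k\log(n/s)}{\log(1+k/s)} .
\]
If $n<k$, it is at least $n/2$.
\end{theorem}

Fix a correct protocol and put $\lambda=4/q$. Call a site \emph{silent} during a set of rounds if it neither sends nor receives a message in them.

\begin{lemma}
\label{lem:silent}
Let $I$ be an input with $m\ge0$ elements, let $b=1+\lfloor\lambda m/s\rfloor$, and let $M>0$. We can append empty rounds to $I$, up to some round $T$, so that the following holds. For every site $i$, and every continuation in which $i$ receives an element in each round of $W=\{T+1,\dots,T+b\}$,
\[
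\Pr[\text{fewer than $M$ messages are sent in all, and $i$ is silent during $W$}]\le\frac{2}{\lambda}.
\]
\end{lemma}

\begin{proof}
The \emph{idle run} is the execution on $I$ followed by empty rounds forever. Let $R$ be the last round in which one of its first $\lceil M\rceil$ messages is sent, with $R=0$ if there are none. Since $R$ is always finite, we can choose $T$, at least the number of rounds in $I$, with $\Pr[R>T]\le1/\lambda$.

The \emph{real run} is the execution on the given continuation. The \emph{solo run} is the execution on the same input with all arrivals after round $T$ deleted, except those at site $i$. We use the same random bits in the three runs, so they coincide through round $T$.

Suppose that the event in the lemma occurs in the real run and that $R\le T$. Fewer than $M$ messages are sent through round $T$, so by the definition of $R$ the idle run sends none after round $T$. Then the solo run sends no message during $W$. Indeed, until the first such message, site $i$ sees exactly what it sees in the real run, and every other party sees exactly what it sees in the idle run, so none of them can be the sender. Hence the coordinator ends round $T+b$ with the same sample in the solo run as in the idle run. By correctness in the idle run, this sample contains only elements of $I$, with probability one.

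The probability in the lemma is therefore at most $1/\lambda+p$, where $p$ is the unconditional probability that the solo run's sample at the end of round $T+b$ contains only elements of $I$. That sample is a uniform subset of size $\min\{s,m+b\}$ of $m+b$ elements. If $m<s$, then $p=0$. Otherwise, since $b>\lambda m/s$,
\[
p=\prod_{j=0}^{s-1}\frac{m-j}{m+b-j}\le\Bigl(1+\frac bm\Bigr)^{-s}\le\frac{1}{1+sb/m}\le\frac1\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let
\[
h=\min\{k,n\},\qquad J=\max\{1,\lfloor L/\lambda\rfloor\},\qquad M=hJ/2 .
\]
If $n<k$, then $M\ge n/2$. If $n\ge k$, then $J\ge L/(2\lambda)$ gives $M\ge qkL/16$. It suffices to force $M$ messages with probability at least $1-q$.

\medskip
\noindent{\bf The Input:}
Starting from the empty input, we append $J$ epochs. If there are $m$ elements so far, the next epoch consists of the empty rounds given by Lemma~\ref{lem:silent}, followed by a \emph{burst} of $b=1+\lfloor\lambda m/s\rfloor$ rounds. In each round of the burst, each of the sites $1,\dots,h$ receives a new element.

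This uses at most $n$ elements. If $J=1$, it uses $h\le n$. Otherwise $J\le L/\lambda$, and each epoch multiplies $m+s$ by at most $\beta^\lambda$, because $\lambda\ge1$ gives
\[
m+hb+s\le(m+s)\Bigl(1+\frac{\lambda k}{s}\Bigr)\le(m+s)\beta^{\lambda}.
\]
The total is then at most $s\beta^{\lambda J}\le n$. We append further elements arbitrarily to reach exactly $n$.

\medskip
\noindent{\bf Counting Silences:}
There are $hJ=2M$ pairs consisting of a site in $\{1,\dots,h\}$ and a burst. Let $\mathcal E$ be the event that fewer than $M$ messages are sent. If $\mathcal E$ occurs, let $Z$ be the number of pairs in which the site is silent during the burst; otherwise let $Z=0$. By Lemma~\ref{lem:silent},
\[
E[Z]\le 2M\cdot\frac2\lambda=qM .
\]
Each message breaks the silence of at most one pair, so $Z>M$ whenever $\mathcal E$ occurs. Markov's inequality gives $\Pr[\mathcal E]\le q$.
\end{proof}

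Taking $q=1/2$ shows that the expected cost is at least $kL/64$ when $n\ge\max\{k,s\}$. The empty rounds serve only to wait out messages triggered by the clock. For protocols that never communicate in a round without arrivals, they can be omitted, and one input is hard for every such protocol and every $q$: give each site one element per round until $n$ have arrived.

\end{document}
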